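\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newcommand{\x}{\mathbf x}
\newcommand{\W}{\mathbf W}
\newcommand{\R}{\mathbb R}

\title{Elementary activations emulating arbitrary learning rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Superexpressive activations let a network of fixed size approximate every continuous function, given specially chosen weights. We show that a network of fixed size can also imitate every \emph{learning rule} through ordinary training. The network has $d$ inputs and $d+3$ hidden neurons. All its weights are trained by plain stochastic gradient descent (SGD) from the standard Gaussian initialization, for instance with a constant step. For each rule there is an elementary real analytic activation with the following property. On any data stream with bounded conditional densities, with high probability, the network follows the rule at all steps after a short warm-up, up to exponentially small errors and a fixed change of units. In particular, one activation gives consistent regression and the minimax rate for all rational H\"older exponents at once. We also show that with bounded Lipschitz activations and small steps, no network of fixed size attains a polynomial rate.
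\end{abstract}

\section{Introduction}
An activation, or a finite family of activations, is called superexpressive if a single finite architecture suffices to approximate all continuous functions on a cube. The first example is due to \citet{maiorov}. It was later found that familiar functions already have this property.

\begin{theor}[\citealt{yar21}]\label{th:old}
For each $d$ there is a network with the activations $\sin$ and $\arcsin$ whose realizations, over all choices of the weights, are dense in $C([0,1]^d)$.
\end{theor}

The proof places a table of values of the target in one real weight, and it needs the other weights to be set with extreme precision. \citet{yar21} asked whether good weights can be found algorithmically. Later work gave other simple activations \citep{zhang} and explicit weights \citep{fan}. \citet{li} obtained an elementary analytic example and optimal bounds on the weights. They also showed that near-global minimizers of the empirical risk over a fixed architecture attain minimax rates. These results do not concern gradient-based training, and it is not clear that superexpressiveness can survive it: a random initialization, and then every gradient step, disturbs the weights that have to be exact.

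Two lines of research come closer to training. \citet{yar24} constructed two-parameter models that learn, by gradient flow, most targets drawn from a given distribution on a finite-dimensional space. These models are neither networks nor elementary. In the other direction, \citet{as} and \citet{akmss} showed that SGD on a specially initialized network can emulate any efficient learning algorithm; see also \citet{finn}, \citet{welper} and \citet{goel}. There the number of neurons grows with the sample size, the running time or the accuracy.

We show in Section~\ref{sec:main} that neither a growing size nor a special initialization is needed. One network with $d+3$ hidden neurons, with all weights random and all weights trained, can follow any learning rule through an infinite stream of samples, making one SGD step per sample. Only three real constants in an elementary analytic activation depend on the rule. As a consequence, SGD on this network can be a rate-optimal nonparametric estimator. In Section~\ref{sec:absence} we show that bounded Lipschitz activations, which include several known superexpressive ones, cannot achieve this.

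\section{Emulation with elementary activations}\label{sec:main}

A network is a directed acyclic graph of neurons. Each hidden neuron applies an activation to an affine function of its inputs, and the output neuron is affine. We use the following architecture with input $\x=(x_1,\ldots,x_d)$:
\begin{equation}\label{eq:net}
\begin{gathered}
z_0=\sigma(m),\qquad z_*=\sigma(m_*),\qquad z_j=\sigma(u_j)\quad(1\le j\le d+1),\\
u_j=w_jz_{j-1}+v_jx_j+b_j\quad(1\le j\le d),\\
u_{d+1}=w_{d+1}z_d+\textstyle\sum_{i=1}^d a_ix_i+a_*z_*+b_{d+1},\\
N(\x,\W)=cz_{d+1}+c_*z_*+h.
\end{gathered}
\end{equation}
The neurons $z_0$ and $z_*$ have only a bias. We call them the \emph{memory} and the \emph{buffer}, and we call $z_1,\ldots,z_{d+1}$ the \emph{chain}. The weights $w_j,v_i,a_i,a_*,b_j$ are the \emph{inner} weights. The vector $\W$ of all $4d+8$ weights is trained on the square loss:
\begin{equation}\label{eq:sgd}
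\W_0\sim\mathcal N(0,I),\qquad \W_{t+1}=\W_t-\eta_te_t\nabla_\W N(\x_t,\W_t),\qquad e_t=N(\x_t,\W_t)-y_t.
\end{equation}
We write $N_t=N(\cdot,\W_t)$. Other quantities get a time subscript when needed, as in $c_t$ or $u_{j,t}$.

Fix $K\ge2$ and put $K_t=Ke^t$ and $p=2d+4$. The steps $\eta_t$ are any given numbers in $[1/K_t,K_t]$. Thus constant and polynomially decaying steps are allowed.

A random sequence $(\x_t,y_t)\in[-K_t,K_t]^{d+1}$, $t\ge0$, is a \emph{$K$-smooth stream} if $(\x_t,y_t)$ has a density at most $K_t$ conditionally on $\W_0$ and the earlier samples. This is a form of the smoothed model of online learning \citep{rst}. It covers bounded i.i.d.\ data with a bounded density. It also covers arbitrary bounded data to which exponentially decaying uniform noise is added.

The samples with $t\le p$ serve as a warm-up. A \emph{learning rule} is a sequence of real functions $\mathcal L_t(D,\x)$, $t>p$, of a data set $D=(\x_s,y_s)_{p<s<t}$ and a query $\x\in\R^d$. We only assume that
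\[|\mathcal L_t(D,\x)|\le K_t\big(1+\max\nolimits_s|y_s|\big).\]
A \emph{change of units} is a pair of maps $\gamma:\R^d\to\R^d$ and $\gamma_0:\R\to\R$, where $\gamma$ applies an invertible affine map to each coordinate and $\gamma_0(y)=\pm y+\omega$.

\begin{defin}\label{def}
An activation \emph{emulates} the rule $\mathcal L$ with confidence $1-\delta$ if, for every $K$-smooth stream, the following holds with probability at least $1-\delta$. There are a change of units $(\gamma,\gamma_0)$ and points $(\widehat\x_s,\widehat y_s)$, $s>p$, such that:
\begin{enumerate}
\item $\|(\widehat\x_s,\widehat y_s)-(\gamma\x_s,\gamma_0y_s)\|_\infty\le 1/K_s$ for all $s>p$.
\item For every $t>p$ there is a set $X_t$ with $\int_{X_t}(1+N_t^2)\,d\x\le 1/K_t$ such that each $\x\in[-K_t,K_t]^d\setminus X_t$ satisfies
\[|\gamma_0N_t(\x)-\mathcal L_t(\widehat D_t,\bm\xi)|\le 1/K_t\]
for some $\bm\xi$ with $\|\bm\xi-\gamma\x\|_\infty\le1/K_t$. Here $\widehat D_t=(\widehat\x_s,\widehat y_s)_{p<s<t}$.
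\end{enumerate}
\end{defin}

In other words, the network applies the rule to the data in its own units, with exponentially small rounding errors. The units do not change with $t$. They disappear from the statement if the rule commutes with changes of units.

\begin{theor}\label{th:main}
There is an expression $\sigma(u;Q,\theta_0,\theta_1)$, built from arithmetic operations, $\exp$, $\sin$ and $\arctan$, with the following property. For any $d$, $K$, $\delta>0$, steps $(\eta_t)$ and learning rule $\mathcal L$, there are real numbers $Q,\theta_0,\theta_1$ for which $\sigma$ is real analytic on $\R$ and emulates $\mathcal L$ with confidence $1-\delta$.
\end{theor}

Choosing a penalized least squares rule gives the next statement, proved in Appendix~\ref{app:cor}.

\begin{corol}\label{cor}
For any $d,K,\delta$ and steps $(\eta_t)$ there is an elementary real analytic activation with the following property. Let the samples be i.i.d.\ in $[0,1]^d\times[-1,1]$, independent of $\W_0$, with a density at most $K$. Let $\mu$ be the law of $\x$ and $f(\x)=\mathbb E[y\mid\x]$. Then, with probability at least $1-\delta$, we have $\|N_t-f\|_{L^2(\mu)}\to0$, and
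\[\|N_t-f\|^2_{L^2(\mu)}=O\big(t^{-2\beta/(2\beta+d)}\big)\]
for every rational $\beta>0$ such that $f$ belongs to the H\"older class $C^\beta$.

The same holds for arbitrary labels in $[-1,1]$, such as $y=f(\x)$, if $\mu$ has a density at most $K$ and independent uniform noise on $[-e^{-t},e^{-t}]$ is added to $y_t$ during training.
\end{corol}

This is the minimax rate of \citet{stone}, with no logarithmic loss. The activation does not depend on $\beta$.

The proof of Theorem~\ref{th:main} has three ingredients.

First, outside a set of tiny measure the value and the derivative of $\sigma$ can be prescribed independently, as in Lusin-type theorems \citep{alberti}. The values hold lookup tables, as in \citet{maiorov}. Tiny derivatives nearly freeze the inner weights, a variant of the flat regions used by \citet{as}.

Second, backpropagation multiplies the derivatives along the chain. If these are powers of a huge base, their exponents add, and the unknown weights cannot blur the sum. The order of magnitude of the single weight $m$ can therefore hold the whole history.

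Third, looking up ever larger tables requires ever more precise knowledge of the weights, which are random and keep changing. We show that the history determines the weights that matter, so the network can recalibrate itself every $p$ steps.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose a power of two $R\ge2$ so that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:init}
\text{all initial weights and the sums $w_{d+1}+a_*$, $c+c_*$ have moduli in }[1/R,R].
\end{equation}
Next choose $A$ large in terms of $d,K,R$, and finally a large integer $T$. Implied constants may depend on $d,K,R,A$, but not on $t$ or $T$. The notation $o(1)$ refers to $T\to\infty$ and is uniform in $t$. With $\tau=t+T$, put
\[B_t=2^{\tau^3},\qquad P_t=2^{2^{\tau^4}},\qquad J_t=P_t^2,\qquad \Theta_t=2^{P_t}.\]
Any fixed power of $P_t$ is $o(P_{t+1})$. A quantity at time $t$ is \emph{modest} if its modulus is at most $\exp(O(\tau^2))$. Such a bound is $B_t^{o(1)}$.

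\medskip\noindent\emph{Step 1: cells.}
We define disjoint intervals, called cells. Each cell $I$ will have a time, a value $\alpha_I$ and a slope $\zeta_I>0$.

There are three cells of time $0$. The interval $[-R,R]$ serves both the memory and the buffer; it has value $A$ and slope $\Theta_0^{d+2}$. The two intervals $A/(2R)\le|u|\le2RA$ are chain cells; they have value $A$ and slope $\Theta_0^{-1}$.

For $t\ge0$ and integers $1\le q\le J_t^{d+3}$, cut the set
\[M_{t,q}=\{u: B_t^{-1}\le \Theta_t^{-q}|u|\le B_t\}\]
into cells of length $\Theta_t^q/P_t$. These cells have time $t+1$. The \emph{mantissa} of such a cell is its midpoint multiplied by $-\Theta_t^{-q}$. The cells of $M_{0,d+2}$, and of $M_{t,1}$ for $t\ge1$, are \emph{buffer cells}. The others are \emph{memory cells}. The sets $M_{t,q}$ are disjoint, and there are at most $J_t$ memory cells of time $t$.

For $t\ge1$ and $1\le j\le d+1$, choose a power of two $Z_{t,j}$ with
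\begin{equation}\label{eq:Z}
B_t^{3(d+2-j)}\le\log_2Z_{t,j}\le2B_t^{3(d+2-j)}.
\end{equation}
Cut the set $C_{t,j}=\{u:Z_{t,j}/(2R)\le|u|\le2RZ_{t,j}\}$ at the multiples of $1/P_t$. This gives at most $J_t$ \emph{chain cells} of time $t$.

We can choose the $Z_{t,j}$ so that all the sets $C_{t,j}$ and $M_{s,q}$ are disjoint. Indeed, in the variable $\log_2|u|$ the set $M_{s,q}$ is an interval of length $2(s+T)^3$ centered at $qP_s$. These intervals exclude a fraction $o(1)$ of the range \eqref{eq:Z}. Moreover, distinct ranges \eqref{eq:Z} are far apart, and at most $d+1$ pairs $(t,j)$ share one range.

All cells of time $t$ lie in the set $t\le|u|\le\Theta_t^{1/2}$.

\medskip\noindent\emph{Step 2: slopes and records.}
Let $t\ge1$, and write $J=J_t$, $\Theta=\Theta_t$. Buffer cells of time $t$ have slope $\Theta$. Number the memory cells of time $t$ by $k_0\in\{1,\ldots,J\}$, and give them the slopes $\Theta^{d+1+(k_0+1)J^{d+1}}$. Number the cells of $C_{t,j}$ by $k_j\in\{0,\ldots,J-1\}$, and give them the slopes $\Theta^{-1-k_jJ^{j-1}}$. The product of the slopes of one memory cell and of one cell from each $C_{t,j}$ is $\Theta^q$, where
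\begin{equation}\label{eq:q}
q=(k_0+1)J^{d+1}-\sum_{j=1}^{d+1}k_jJ^{j-1}\in[2,J^{d+3}].
\end{equation}
The integer $q$ determines $k_0,\ldots,k_{d+1}$.

A memory cell in $M_{t,q}$ with $q$ of this form thus points to a memory cell and $d+1$ chain cells of time $t$. Following the pointers back to time $1$, we attach to a memory cell of time $t$ its \emph{record}. For each $1\le s<t$, the record lists the memory cell of time $s$, the chain cells of time $s$, and the mantissa of the memory cell of time $s+1$. Memory cells for which this process breaks down get the value $0$.

\medskip\noindent\emph{Step 3: values.}
Split the times $t\ge1$ into \emph{rounds} $r+1,\ldots,r+p$, where $r=0,p,2p,\ldots$ If $t$ is one of the last two times of a round, the value of a buffer cell of time $t$ is its mantissa divided by $B_t$. Otherwise it is $0$.

For $1\le t\le p$, memory cells with a record have value $Z_{t,1}$. Cells of $C_{t,j}$ have value $Z_{t,j+1}$, where $Z_{t,d+2}=1$.

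Now let $t>p$ and $B=B_t$. A \emph{table of level $j$} is a function on $[-B,B)$ of the following kind.
\begin{itemize}
\item For $j\le d$, it is constant on each interval $[k/B,(k+1)/B)$. Its values are multiples of $1/B$ of modulus at most $5RZ_{t,j+1}$.
\item For $j=d+1$, it is a constant: a nonzero multiple of $1/B$ of modulus at most $B$.
\end{itemize}
By \eqref{eq:Z} there are $Z_{t,j}^{o(1)}$ tables of level $j$. Give each an integer \emph{address} $n$, so that the intervals $n+[-B,B)$ are disjoint and lie in $[Z_{t,j},2Z_{t,j}]$. On each of these intervals, let the cell values copy the shifted table. The other cells of $C_{t,j}$ have value $0$.

Let $G$ be a function on the grid $(B^{-1}\mathbb Z\cap[-B,B))^d$ whose values are constants of level $d+1$. Let $\widehat w_1,\ldots,\widehat w_{d+1}$ have moduli in $[1/(2R),2R]$. Define $n(\xi_1,\ldots,\xi_d)$ as the address of the constant $G(\bm\xi)$. For $j=d,\ldots,1$, define $n(\xi_1,\ldots,\xi_{j-1})$ as the address of the table of level $j$ whose value on $[\xi_j,\xi_j+1/B)$ is $n(\xi_1,\ldots,\xi_j)/\widehat w_{j+1}$, rounded to a multiple of $1/B$. We call $n(\emptyset)/\widehat w_1$ the \emph{key} of $G$.

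By the \emph{ideal pass} we mean the computation \eqref{eq:net} with $\sigma$ replaced by the cell values. Suppose that in this pass $z_0$ is the key of $G$ and $|z_*|\le1$. Suppose also that the inner weights have moduli at most $2R$ and that $|\widehat w_j-w_j|\le1/(BZ_{t,1})$. Then, for $\x\in[-K_t,K_t]^d$, induction on $j$ gives $w_jz_{j-1}=n(\xi_1,\ldots,\xi_{j-1})+O(1/B)$ and
\begin{equation}\label{eq:lookup}
z_{d+1}=G(\bm\xi),\qquad \xi_i=v_ix_i+b_i+O(1/B).
\end{equation}
The value of a memory cell of time $t>p$ will be a key computed from its record.

\medskip\noindent\emph{Step 4: decoding a record.}
Put
\[\varepsilon_s=\eta_se_s,\qquad \Pi=w_1\cdots w_{d+1},\qquad \rho_s=\varepsilon_sc_s\Pi_s,\qquad \varsigma=\operatorname{sign}c_{p-2}.\]
We read the record as a list of measurements. Midpoints of chain cells stand for $u_{j,s}$, cell values for $z_{j,s}$, and mantissas for $\rho_s$. The buffer value at time $s+1$, when it is not set to $0$, is meant to be $\varepsilon_sc_{*,s}/B_{s+1}$. The following formulas define a computation on the record. Its accuracy is proved in Lemma~\ref{lm:cal}. It is performed for each completed round $r+1,\ldots,r+p$.

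Eliminating $\x$ from \eqref{eq:net} gives, with $\kappa_i=a_i/v_i$ and $\kappa_0=b_{d+1}-\sum_{i=1}^d\kappa_ib_i$,
\begin{equation}\label{eq:rel}
u_{d+1}=\kappa_0+\sum_{i=1}^d\kappa_iu_i-\sum_{i=1}^d\kappa_iw_iz_{i-1}+w_{d+1}z_d+a_*z_*.
\end{equation}
At the first $2d+2$ times of the round we set $z_*=0$. We solve the resulting linear system by Cramer's rule for the $2d+2$ unknowns $\kappa_0,\kappa_i,\kappa_iw_i,w_{d+1}$. This gives estimates $\widehat w_j$ of all the $w_j$, and hence an estimate of $\Pi$.

At the last two times of the round, \eqref{eq:rel} now gives $a_*z_*$. With $s=r+p-2$, we compute
\begin{equation}\label{eq:c}
\chi=\frac{\rho_{s+1}}{\rho_s}\cdot\frac{B_{s+1}\,a_*z_{*,s+1}}{B_{s+2}\,a_*z_{*,s+2}},\qquad
c_s^2=\frac{\rho_sz_{d+1,s}}{\Pi(1-\chi)}.
\end{equation}
The second factor in $\chi$ represents $\varepsilon_s/\varepsilon_{s+1}$, so $\chi$ represents $c_{s+1}/c_s$. The formula for $c_s^2$ then follows from the SGD update $c_{s+1}=c_s-\varepsilon_sz_{d+1,s}$.

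We obtain $\varsigma c_s$ by taking a square root. Its sign is positive if $r=0$. If $r>0$, we keep the sign of the estimate of $\varsigma c_s$ based on the previous round. From this time until the end of the next round, as far as the record reaches, we run the recursion
\begin{equation}\label{eq:rec}
\varsigma\varepsilon_s=\frac{\rho_s}{\Pi\,\varsigma c_s},\qquad \varsigma c_{s+1}=\varsigma c_s-\varsigma\varepsilon_sz_{d+1,s}.
\end{equation}
For the times $s$ of the next round we define, using the estimates on the right-hand sides,
\begin{equation}\label{eq:data}
\widehat x_{i,s}=u_{i,s}-\widehat w_iz_{i-1,s},\qquad
\widehat y_s=\varsigma c_sz_{d+1,s}+H_s-\frac{\varsigma\varepsilon_s}{\eta_s},\qquad
H_{s+1}=H_s-\varsigma\varepsilon_s,
\end{equation}
starting from $H_{p+1}=0$.

The value of a memory cell of time $t>p$ is the key of the function
\begin{equation}\label{eq:G}
G(\bm\xi)=\frac{\mathcal L_t(\widehat D_t,\bm\xi)-H_t}{\varsigma c_t},\quad\text{rounded to a nearest constant of level }d+1.
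\end{equation}
Here we use the estimates of $w_j$ and $\varsigma c_t$ based on the last round completed before $t$. If an operation is undefined, or some $\widehat w_j$ is out of range, the value is $0$. This defines all values by induction on time. In all cases $|\alpha_I|\le|u|+A$ for $u\in I$.

\medskip\noindent\emph{Step 5: the activation.}
Divide each memory or buffer cell $I$ of time $t$ into the fewest equal pieces of length at most $1/(\zeta_I\Theta_t)$. A chain cell is a single piece. The \emph{margin} of a piece consists of its points within $\Theta_t^{-J_t^{d+3}}$ of its ends. There are at most $\Theta_t^{3J_t^{d+2}}$ pieces of time $t$, so their margins have total length at most $1/\Theta_t$.

On a piece of $I$ with midpoint $\bar u$, let $\sigma_0(u)$ be $\alpha_I+\zeta_I(u-\bar u)$ multiplied by a standard smooth cutoff. The cutoff equals $1$ off the margin and vanishes near the ends. Off the cells put $\sigma_0=0$. Then $\sigma_0$ is smooth, and $|\sigma_0|,|\sigma_0'|,|\sigma_0''|\le\Theta_{t+1}$ on the cells of time $t$.

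\begin{lemma}\label{lm:elem}
Let $E_0(u)=Q+u^2$ and $E_{n+1}=\exp E_n$. There is an expression $\sigma(u;Q,\theta_0,\theta_1)$ in arithmetic operations, $\exp$, $\sin$ and $\arctan$ such that the following holds for all sufficiently large $Q$. The expression is real analytic in $u\in\R$. For every $\sigma_0\in C^2(\R)$ with $|\sigma_0|,|\sigma_0'|,|\sigma_0''|\le E_4$, there are $\theta_0,\theta_1$ with $|\sigma-\sigma_0|,|\sigma'-\sigma_0'|\le1/E_4$ on $\R$.
\end{lemma}

The proof is in Appendix~\ref{app:elem}. For large $Q$ we have $\Theta_{t+1}\le E_4(u)$ whenever $|u|\ge t$, so the lemma applies. We fix the resulting $\sigma$. It satisfies $|\sigma(u)|\le|u|+O(1)$. On a cell $I$ of time $t$, off the margins,
\begin{equation}\label{eq:jet}
\sigma=\alpha_I+O(\Theta_t^{-1}),\qquad\sigma'=\zeta_I\big(1+O(\Theta_t^{-1})\big).
\end{equation}

\medskip\noindent\emph{Step 6: generic trajectories.}
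For $t\ge1$, let $X_t$ be the set of $\x\in[-K_t,K_t]^d$ for which some $u_j$ of the ideal pass with weights $\W_t$ is within $\Theta_t^{-1/2}$ of $P_t^{-1}\mathbb Z$. Put $\lambda_t=e^{-(d+4)\tau}$. We call the SGD step $t\ge1$ \emph{generic} if:
\begin{enumerate}
\item[(G1)] $\x_t\notin X_t$, and $\x_t$ is at distance at least $\lambda_t$ from the affine hull of the preceding $\min(d,t)$ inputs;
\item[(G2)] $|e_t|\ge\lambda_t$ and $|c_{t+1}|\ge\lambda_t|c_t|$;
\item[(G3)] $m_{t+1}$ and $m_{*,t+1}$ avoid the margins of time $t+1$.
\end{enumerate}
The step $0$ is generic if \eqref{eq:init} and (G3) hold and $m_0,m_{*,0}$ avoid the margins of time $0$.

Put $\omega_t=H_t-\varsigma h_t$ for $t>p$. We claim that there is a constant $C_0$ such that, if $t\ge1$ and all steps before $t$ are generic, then the following statements hold.
\begin{enumerate}
\item[(A)] At each step $s<t$, we have $|e_s|\le C_0K_s^2$, and each inner weight changes by at most $\Theta_s^{-1/2}$. The numbers $c_t,1/c_t,h_t$ are modest, and $1/2\le|c_{*,t}|\le C_0$.
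\item[(B)] The weights $m_t$ and $m_{*,t}$ lie in a memory cell and a buffer cell of time $t$, respectively, off the margins. The record of the memory cell gives $u_{j,s},z_{j,s},\rho_s$ within $2/P_s$, for $1\le s<t$. If $t\ge2$, the mantissa of the buffer cell is within $2/P_{t-1}$ of $\varepsilon_{t-1}c_{*,t-1}$.
\item[(C)] For $\x\in[-K_t,K_t]^d\setminus X_t$, each $u_j$ lies in $C_{t,j}$ off the margins, $|z_{j-1}|\asymp Z_{t,j}$, and $|z_{d+1}|\ge1/(2B_t)$. If $t>p$, then for some $\bm\xi$,
\begin{equation}\label{eq:out}
|\varsigma N_t(\x)+\omega_t-\mathcal L_t(\widehat D_t,\bm\xi)|\le B_t^{-1/2},\qquad |\xi_i-v_{i,t}x_i-b_{i,t}|\le B_t^{-1/2}.
\end{equation}
\end{enumerate}
We argue by induction on $t$. The order of the argument is: (A) and (B) at time $1$; then (C) at time $t$; then (A) and (B) at time $t+1$.

\smallskip\emph{The first step.}
By \eqref{eq:init} and the choice of $A$, at time $0$ every $u_j$ lies well inside a chain cell of time $0$. All hidden neurons therefore output $A+o(1)$. Hence $e_0=(c_0+c_{*,0})A+h_0-y_0+o(1)$ has modulus between $A/(2R)$ and $2RA$. The update subtracts $\varepsilon_0(A+o(1))$ from both $c$ and $c_*$. For large $A$ this gives $|c_1|,|c_{*,1}|\ge1$, while $c_1,c_{*,1},h_1=O(1)$.

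The inner weights change by $O(\Theta_0^{-1})$. By \eqref{eq:jet},
\[m_1=-\rho_0\Theta_0(1+o(1)),\qquad m_{*,1}=-\varepsilon_0c_{*,0}\Theta_0^{d+2}(1+o(1)).\]
These points lie in $M_{0,1}$ and $M_{0,d+2}$. Thus (A) and (B) hold at time $1$.

\smallskip\emph{Accuracy of decoding.}
Assume (A) and (B) up to time $t$, and (C) before time $t$.

\begin{lemma}\label{lm:cal}
Let $r+p<t$. The estimates of $w_j$, $\varsigma c_s$ and $\varsigma\varepsilon_s$ based on the round $r+1,\ldots,r+p$ are well defined and have errors at most $P_r^{-1/2}$.
\end{lemma}
\begin{proof}
Call an error negligible if it is at most $P_r^{-1+o(1)}$. All times involved are at most $r+2p$, and for these times $B_s$ and $Z_{s,j}$ are $P_r^{o(1)}$. By (A), the inner weights change negligibly after time $r$. By (B), the measurements have negligible errors. For $s=r+p-2$ the buffer value is $0$, so $c_{*,s+1}-c_{*,s}$ is negligible too.

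The computation consists of $O(1)$ arithmetic operations and one square root, applied to numbers of size at most $P_r^{o(1)}$. The identities behind it are exact when the errors just listed vanish. So it suffices to check that the true values of the radicand and of all divisors have modulus at least $P_r^{-o(1)}$. The sign of the root is then correct by induction on $r$.

For $\kappa_i$ ($i\ge1$), $\Pi$, $\rho_s$, $c_s$, the number $a_*z_{*,r+p}$, and $1-\chi=\varepsilon_sz_{d+1,s}/c_s$, the bound follows from (A)--(C) and (G2). It remains to bound the determinant of the system \eqref{eq:rel}. Up to a sign and a negligible error, column operations turn it into
\[v_1\cdots v_d\,\det\big(1,\ \x_s,\ z_{0,s},\ldots,z_{d,s}\big)_{s=r+1}^{r+2d+2}.\]
Expand along the last $d+1$ columns. Each term is $\pm\prod_{j=1}^{d+1}z_{j-1,s_j}$, with distinct $s_j$, times a modest minor of the columns $(1,\x_s)$.

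Consider the term with $s_j=\bar s_j:=r+2d+3-j$. Its minor uses the times $r+1,\ldots,r+d+1$. By (G1), this minor has modulus at least $\lambda_{r+p}^d$.

For any other term, let $j$ be the first index with $s_j\ne\bar s_j$. Write $\bar s=\bar s_j$ and $k=d+2-j$. Then $s_j<\bar s$, and $s_i\le\bar s$ for $i>j$. By \eqref{eq:Z} and (C),
\[\log_2\prod_{i\ge j}|z_{i-1,s_i}|\le2B_{\bar s-1}^{3k}+2dB_{\bar s}^{3k-3}+O(1),\qquad
\log_2\prod_{i\ge j}|z_{i-1,\bar s_i}|\ge B_{\bar s}^{3k}-O(1).\]
The first product is smaller than the second by a factor of at least $2^{B_r}$. Hence the selected term dominates, and the determinant has modulus at least $1$.
\end{proof}

Since $h_{s+1}=h_s-\varepsilon_s$ and $y_s=c_sz_{d+1,s}+c_{*,s}z_{*,s}+h_s-\varepsilon_s/\eta_s$, the lemma and \eqref{eq:data} give, for $p<s<t$,
\begin{equation}\label{eq:acc}
|\omega_{s+1}-\omega_s|\le B_s^{-1},\qquad
|\widehat x_{i,s}-v_{i,s}x_{i,s}-b_{i,s}|\le B_s^{-1},\qquad
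|\widehat y_s-\varsigma y_s-\omega_s|\le B_s^{-1/2}.
\end{equation}
In the last bound we used that $B_sz_{*,s}$ is modest, by (A) and (B).

\smallskip\emph{The forward pass.}
In the ideal pass at time $t$, we have $u_j\in C_{t,j}$, $|z_{j-1}|\asymp Z_{t,j}$ and $|z_{d+1}|\ge1/B_t$ for all $\x\in[-K_t,K_t]^d$. For $t\le p$ this is immediate from Step 3. For $t>p$, Lemma~\ref{lm:cal} supplies the accuracy of $\widehat w_j$ required for \eqref{eq:lookup}.

For $t>p$, the quotient in \eqref{eq:G} is modest, so rounding changes it by at most $1/B_t$. Therefore $\varsigma c_tG(\bm\xi)+H_t$ differs from $\mathcal L_t(\widehat D_t,\bm\xi)$ by at most $B_t^{-1+o(1)}$. The term $c_{*,t}z_{*,t}$ obeys the same bound.

If $\x\notin X_t$, then \eqref{eq:jet} and induction on $j$ show that the true $u_j,z_j$ differ from the ideal ones by $O(\Theta_t^{-1})$. So each $u_j$ lies in the same cell as in the ideal pass, off the margins. This proves (C) at time $t$.

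We also bound the exceptional set. In the ideal pass $z_{j-1}$ takes at most $J_t$ values. For each of them, $u_j$ is an affine function of $\x$ having a coefficient of modulus in $[1/(2R),2R]$. Hence $X_t$ has volume $O(J_tK_t^dP_t\Theta_t^{-1/2})$. Using also $|\sigma(u)|\le|u|+O(1)$ along the chain, we obtain
\begin{equation}\label{eq:X}
\operatorname{vol}X_t\le\Theta_t^{-1/3},\qquad |N_t|\le P_t\ \text{ on }[-K_t,K_t]^d.
\end{equation}

\smallskip\emph{The update.}
Suppose that the step $t$ is generic. During the first round $z_{d+1}=1+o(1)$ and $z_*=o(1)$. Since this round has $p$ steps, $e_s$, $c_{s+1}$ and $h_{s+1}$ are $O(1)$ for $s\le p$, with constants independent of $C_0$. For $t>p$, \eqref{eq:acc} gives $|\omega_t|\le|h_{p+1}|+1$ and $|\widehat y_s|\le K_s+|h_{p+1}|+2$. By \eqref{eq:out} and the bound on $\mathcal L_t$, we can thus fix $C_0$ so that
\begin{equation}\label{eq:e}
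|N_t(\x)-y|\le C_0K_t^2\qquad\text{for }\x\in[-K_t,K_t]^d\setminus X_t,\ |y|\le K_t.
\end{equation}
This bound does not use genericity of the step $t$.

It follows that $h_{t+1}=O(K_t^3)$. By (G2), $|c_{t+1}|\ge\lambda_1\cdots\lambda_t\ge e^{-(d+4)\tau^2}$. From \eqref{eq:net} and \eqref{eq:e} we get $z_{d+1,t}=O(K_t^3/|c_t|)$, so
\[|c_{t+1}|\le|c_t|+O\big(K_t^6e^{(d+4)\tau^2}\big).\]
Summing these increments shows that $c_{t+1}$ is modest, with a constant independent of $t$. The weight $c_*$ changes by at most $B_t^{-1/2}$, and these changes sum to $o(1)$.

The derivative of $N$ in an inner weight contains the factor $\sigma'(u_{d+1})=O(\Theta_t^{-1})$, and the product of its other factors is $O(P_t)$. So each inner weight changes by at most $\Theta_t^{-1/2}$. This proves (A) at time $t+1$.

Let $q$ be the number \eqref{eq:q} for the cells visited at time $t$. By the chain rule and \eqref{eq:jet},
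\begin{equation}\label{eq:grad}
\frac{\partial N}{\partial m}=c_t\Pi_t\Theta_t^q\big(1+O(\Theta_t^{-1})\big),\qquad
\frac{\partial N}{\partial m_*}=\Theta_t\big(c_{*,t}+O(\Theta_t^{-2/3})\big).
\end{equation}
Since $|m_t|,|m_{*,t}|\le\Theta_t^{1/2}$, we get
\[-\Theta_t^{-q}m_{t+1}=\rho_t+O(\Theta_t^{-1/2}),\qquad -\Theta_t^{-1}m_{*,t+1}=\varepsilon_tc_{*,t}+O(\Theta_t^{-1/2}).\]
The numbers $\rho_t$ and $\varepsilon_tc_{*,t}$ are modest, and by (G2) so are their reciprocals. Hence $m_{t+1}\in M_{t,q}$ and $m_{*,t+1}\in M_{t,1}$, and the mantissas have the required accuracy. The record of the new memory cell is the old record extended by the cells just visited and the new mantissa. Together with (G3), this proves (B) at time $t+1$ and completes the induction.

\medskip\noindent\emph{Step 7: conclusion.}
Condition on the past at a time $t\ge1$ when all earlier steps were generic. We bound the volume of the samples $(\x_t,y_t)$ that make the step $t$ nongeneric.

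By \eqref{eq:X}, the inputs violating (G1) have volume $O(K_t^{d-1}\lambda_t)$. Fix any other input. The labels with $|e_t|<\lambda_t$ have measure at most $2\lambda_t$.

Next, $c_{t+1}/c_t=1-ke_t$, where $k$ does not depend on $y_t$. If $|1-ke_t|<\lambda_t$ for some admissible label, then $|k|\ge1/(2C_0K_t^2)$ by \eqref{eq:e}. So these labels have measure $O(K_t^2\lambda_t)$.

Finally, $m_{t+1}$ and $m_{*,t+1}$ are affine in $y_t$. By \eqref{eq:grad}, which only requires $\x_t\notin X_t$, their slopes have modulus at least $1$. So the labels violating (G3) have measure at most $2/\Theta_{t+1}$.

Since the density is at most $K_t$, the step $t$ fails with conditional probability $O(K_t^{d+3}\lambda_t)=O(e^{-\tau})$. The step $0$ fails with probability at most $\delta/2+o(1)$: we use the same argument for (G3), and the bounded density of $m_0$ and $m_{*,0}$. For large $T$, all steps are therefore generic with probability at least $1-\delta$.

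On this event, (A) and \eqref{eq:acc} show that $v_{i,t},b_{i,t},\omega_t$ are within $O(1/B_t)$ of limits $v_{i,\infty}\ne0$, $b_{i,\infty}$, $\omega_\infty$. Put
\[\gamma\x=(v_{i,\infty}x_i+b_{i,\infty})_{i=1}^d,\qquad\gamma_0y=\varsigma y+\omega_\infty.\]
Then \eqref{eq:out}, \eqref{eq:acc} and \eqref{eq:X} give both parts of Definition~\ref{def}.
\end{proof}

\section{Absence of fast learning for bounded Lipschitz activations}\label{sec:absence}

The activation constructed above has very large values and derivatives. Many superexpressive activations are bounded and Lipschitz, including the sigmoid $\sigma_3$ of \citet{yar21} and the main activations of \citet{zhang} and \citet{li}. For these, nothing like Corollary~\ref{cor} can hold with small steps. At a point where an activation is not differentiable, we allow SGD to use any number bounded in modulus by its Lipschitz constant.

\begin{theor}\label{th:neg}
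Fix an architecture with bounded Lipschitz activations. There is $\eta_*>0$ such that for every integer $k\ge1$ some $f\in C^k([0,1]^d)$ with $|f|\le1$ has the following property. For any initialization, any samples in $[0,1]^d\times[-1,1]$ and any positive steps with $\limsup\eta_t<\eta_*$, the SGD iterates satisfy
\[\|N_t-f\|_{L^2([0,1]^d)}>(\ln t)^{-(k+1)/d}\quad\text{for infinitely many }t.\]
\end{theor}
\begin{proof}
We first show that the weights grow polynomially. Write the output as $\mathbf c\cdot\mathbf z$, where $\mathbf z$ consists of the inputs of the output neuron and the constant $1$. Then $|\mathbf z|^2\le M$ for a constant $M$. Put $\eta_*=2/M$. The update of the output weights is
\[\mathbf c\mapsto(I-\eta_t\mathbf z\mathbf z^{\mathsf T})\mathbf c+\eta_ty_t\mathbf z.\]
For large $t$ the matrix has norm at most $1$. Hence $|\mathbf c_t|$ and $|e_t|$ are $O(t)$.

The derivative of the output in a weight of a hidden neuron is bounded by a polynomial in the moduli of the weights of later neurons. This is because all signals and all derivatives of activations are bounded. Going backwards through the network, we find that all weights have modulus at most $t^C$ for large $t$, where $C$ depends only on the architecture.

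Let $\mathcal N_t$ be the set of functions realized with weights in $[-t^C,t^C]$. On this cube the network is $t^{O(1)}$-Lipschitz in its weights. So $\mathcal N_t$ has a $1/t$-net in $L^2$ with $t^{O(1)}$ elements.

Put $\epsilon_t=(\ln t)^{-(k+1)/d}$, and consider the closed subsets
\[\mathcal B_n=\{f\in C^k:\operatorname{dist}_{L^2}(f,\mathcal N_t)\le\epsilon_t\text{ for all }t\ge n\},\qquad n\ge2,\]
of $C^k$. For large $t$, the logarithm of the covering number of $\mathcal B_n$ in $L^2$ at the scale $2\epsilon_t$ is $O(\ln t)$. For a ball of $C^k$ it is at least of order $\epsilon_t^{-d/k}=(\ln t)^{1+1/k}$, by the standard packing with disjoint bumps. Hence no $\mathcal B_n$ contains a ball. By Baire's theorem, some $f$ in the unit ball of $C^k$ lies in no $\mathcal B_n$. This $f$ has the stated property, since $N_t\in\mathcal N_t$ for large $t$.
\end{proof}

Two further restrictions apply to all activations.

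First, the size in Theorem~\ref{th:main} is optimal up to three neurons. With fewer than $d$ hidden neurons, some direction in $\R^d$ is orthogonal to the input weights of all of them. The output is affine along this direction. It therefore stays at a fixed positive distance from $|\x|^2/d$ in $L^2([0,1]^d)$.

Second, the change of units cannot be omitted. Reversing the sign of an input coordinate, or of the labels, amounts to reversing the signs of some weights. This preserves the Gaussian law, so the network cannot detect the orientation of any variable.

\section{Discussion}

Superexpressiveness is compatible with the usual training procedure. A network of fixed size with an elementary analytic activation can follow any learning rule under SGD (Theorem~\ref{th:main}), and so can learn at minimax rates (Corollary~\ref{cor}). For approximation, bounded Lipschitz activations suffice. For fast learning with small steps they do not (Theorem~\ref{th:neg}). We point out two questions that remain.

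The first concerns the cost. Our result assumes exact real arithmetic and is not a practical method. The rule is stored in the constants $\theta_0,\theta_1$, and the weight $m$ grows triply exponentially in a power of $t$. The counting argument of Section~\ref{sec:absence} only suggests a single exponential of a power of $t$ for polynomial rates. How slowly can the weights, and the derivative of the activation, be made to grow?

The second concerns the hypotheses. We use densities of the samples to avoid the margins and to keep the calibration well conditioned. We use a sparse architecture to give the neurons different roles. Our approximation also excludes a tiny set of queries. We do not know whether Theorem~\ref{th:main} holds for every deterministic data sequence, for fully connected layers, or in the uniform norm.

\appendix
\section{Proof of Lemma~\ref{lm:elem}}\label{app:elem}

The lemma is a $C^1$ version of a theorem of \citet{lr} on uniform approximation on $\R$ by elementary functions. The proof combines a staircase, a sine that stores a sequence, and a partition of unity, as in \citet{yar21}.

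Throughout, $Q$ is sufficiently large and implied constants are absolute. Call a function of $u$ \emph{tame} if its modulus is at most $E_n(u)$ for an absolute $n$. Sums, products and exponentials of tame functions are tame. We also have $E_n(u')\le E_{n+1}(u)$ if $|u'|\le|u|+1$, and $|E_n'|,|E_n''|\le E_n^{3/2}$ for $n\ge1$.

\smallskip\emph{Tangent lines.}
Let $S(u)=uE_6(u)$. Then $E_6\le S'\le E_6^2$ and $|S''|\le(S')^2$. Let $\ell_n(u)=a_{n,0}+a_{n,1}u$ be the tangent line of $\sigma_0$ at $u_n=S^{-1}(n)$, for $n\in\mathbb Z$. Since $|u_n|\le|n|$, we have $|a_{n,l}|\le E_5(n)$.

Suppose that $|S(u)-n|\le1$. Then $S'$ changes by a factor of at most $e$ between $u$ and $u_n$, so $|u-u_n|\le e/S'(u)$. By Taylor's formula, at the point $u$,
\begin{equation}\label{eq:tan}
\ell_n-\sigma_0=O\big(E_5/(S')^2\big),\qquad \ell_n'-\sigma_0'=O(E_5/S').
\end{equation}

\smallskip\emph{Storing the coefficients.}
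For $l=0,1$ put $F_l(s)=E_5(s)\sin\big(\theta_lE_{10}(s-\tfrac14)\big)$. We choose $\theta_l$ so that
\begin{equation}\label{eq:store}
|F_l(n)-a_{n,l}|\le1/E_8(n)\qquad\text{for all }n\in\mathbb Z.
\end{equation}
List the integers as $0,1,-1,2,\ldots$ and put $L_n=E_{10}(n-\tfrac14)$. If $n'$ follows $n$ in this list, then $L_{n'}\ge L_n^2$. The $n$th condition holds on closed intervals of $\theta_l$ of length $1/(E_5(n)E_8(n)L_n)$, repeated with period $2\pi/L_n$. Since $L_n\ge E_9(n)$, this length exceeds $4\pi/L_{n'}$. Each such interval thus contains one for $n'$, and nested intervals give $\theta_l$.

If $|S(u)-n|\le1$, then $E_8(n)\ge E_7(u)$. So \eqref{eq:tan} remains true with $F_0(n)+F_1(n)u$ in place of $\ell_n(u)$.

\smallskip\emph{Staircases.}
For $0\le r<1$ let
\[\nu(r,s)=s-\frac2\pi\arctan\frac{r\sin\pi s}{1+r\cos\pi s}.\]
For even $n$ and $|s-n|\le3/4$, this function extends smoothly to $r=1$, where it equals $n$. On these intervals $\nu-n$ and $\partial_s\nu$ are $O(1-r)$, and $\partial_r\nu=O(1)$. For $q=0,1$ define
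\[\nu_q=q+\nu(1-1/E_{n_1},\,S-q),\qquad U_q(u)=F_0(\nu_q(u))+F_1(\nu_q(u))\,u.\]
Let $\Omega_q$ be the set of $u$ such that $|S(u)-n|\le3/4$ for some integer $n\equiv q\pmod 2$. On $\Omega_q$, both $\nu_q-n$ and $\nu_q'$ are $O(S'E_{n_1}^{-1/2})$.

We always have $|\nu_q-S|\le1$. On the interval $[S(u)-1,S(u)+1]$, the functions $F_l,F_l'$ have a tame bound independent of $n_1$. So we can fix an absolute $n_1$ for which \eqref{eq:tan} holds on $\Omega_q$ with $U_q$ in place of $\ell_n$. The functions $U_q,U_q'$ are then tame on all of $\R$.

\smallskip\emph{Gluing.}
Let $\Lambda(y)=1/(1+\exp(-\sinh^{\circ n_2}y))$, where $\sinh^{\circ n_2}$ is the $n_2$th iterate of $\sinh$. Put
\[\psi_q=\Lambda\big((-1)^qE_0\cos\pi S\big),\qquad \sigma=\psi_0U_0+\psi_1U_1.\]
Then $0\le\psi_q\le1$ and $\psi_0+\psi_1=1$. Off $\Omega_q$, the argument of $\Lambda$ is at most $-E_0/2$. We can therefore fix an absolute $n_2$ so that, off $\Omega_q$, the function $\psi_q(U_q-\sigma_0)$ and its derivative have modulus at most $1/E_6$.

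The derivative $\Lambda'$ is bounded, so $\psi_q'=O(E_0S')$. Hence on $\Omega_q$ the same function and its derivative are $O(E_0E_5/S')$, by \eqref{eq:tan}. Summing over $q$, both $\sigma-\sigma_0$ and $\sigma'-\sigma_0'$ are $O(E_0E_5/E_6)$. This is less than $1/E_4$ for large $Q$.

No denominator in the formula vanishes, so $\sigma$ is real analytic on $\R$. The formula depends on $\sigma_0$ only through $\theta_0$ and $\theta_1$. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

We use complexity regularization \citep{barron}, treating the unknown units as a few extra parameters.

\smallskip\emph{A dictionary.}
Enumerate the H\"older balls with rational exponents and integer radii, restricted to functions with values in $[-1,1]$. Such a ball with exponent $\beta$ has a uniform $\epsilon$-net of cardinality $\exp O(\epsilon^{-d/\beta})$ \citep{kt}. By smoothing, extension and clipping, we can take its elements to be maps $\R^d\to[-1,1]$ with Lipschitz constant $O(\epsilon^{-1/\beta})$.

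Denote the $j$th element of the $2^{-l}$-net of the $i$th ball by $g_k$, where $k=2^i3^l(6j+1)$. Put $g_k=0$ for the remaining $k\ge1$. Call $k$ \emph{admissible at time $t$} if $k\le e^t$ and $g_k$ is $t$-Lipschitz.

\smallskip\emph{The rule.}
For $t>2p$, the candidates are the functions $G=b\pm g_k\circ\ell$, where $k$ is admissible and $\ell$ is affine in each coordinate separately. We require that $b$ and the coefficients of $\ell$ lie in $t^{-2}\mathbb Z\cap[-t,t]$, and that $b$ is within $3$ of the last label. The rule returns a candidate minimizing the mean squared error on the samples $t/2\le s<t$ plus the penalty $C_1(\ln k)/t$. The constant $C_1=C_1(d)$ is specified below. If $t\le2p$ or there is no candidate, the rule returns $0$.

Both kinds of data in the corollary are $K$-smooth streams. We take the activation given by Theorem~\ref{th:main} for this rule and work on the event of Definition~\ref{def}.

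\smallskip\emph{The risk.}
Let $\mathcal F_{t,k}$ be the set of all functions $b\pm g_k\circ\ell$ on $[0,1]^d$ with $|b|\le5$ and with real coefficients of $\ell$ in $[-t^2,t^2]$. For large $t$, every candidate $G$ with index $k$ satisfies $\gamma_0^{-1}\circ G\circ\gamma\in\mathcal F_{t,k}$. For every admissible $k$, one of these functions is uniformly within $O(1/t)$ of $g_k$ on $[0,1]^d$.

Write $\|\cdot\|$ for the norm of $L^2(\mu)$. Let $\Delta_t(F)$ be the mean of $(F(\x_s)-y_s)^2-(f(\x_s)-y_s)^2$ over $t/2\le s<t$, with the original labels. For $F\in\mathcal F_{t,k}$ the summands are bounded, with mean $\|F-f\|^2$ and variance $O(\|F-f\|^2)$. The class $\mathcal F_{t,k}$ has a uniform $1/t$-net with $t^{O(d)}$ elements.

Apply Bernstein's inequality, a union bound over the nets, and the Borel--Cantelli lemma. For a suitable $C_1$, almost surely for all large $t$,
\begin{equation}\label{eq:bern}
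\big|\Delta_t(F)-\|F-f\|^2\big|\le\tfrac12\|F-f\|^2+C_1\frac{\ln(kt)}t
\end{equation}
for all admissible $k$ and all $F\in\mathcal F_{t,k}$. Since this bound is uniform, the dependence of $\gamma$ and $\gamma_0$ on the data does no harm.

The candidates have Lipschitz constants polynomial in $t$. The errors in Definition~\ref{def}, and the added label noise, are exponentially small on the samples used. They therefore change the empirical risks by $o(1/t)$. Likewise, $N_t$ is within $o(1/t)$ in $L^2(\mu)$ of the selected candidate, written in the original units.

Now apply \eqref{eq:bern} to the selected candidate and to the candidate closest to $g_k$. For large $t$ we get
\[\|N_t-f\|^2=O\Big(\min_{k\text{ admissible}}\Big[\|g_k-f\|^2+\frac{\ln(kt)}t\Big]\Big).\]
The right-hand side tends to $0$, because the $g_k$ approximate $f$ arbitrarily well in $L^2(\mu)$. If $f\in C^\beta$ with $\beta$ rational, take $g_k$ from the net with $\epsilon\asymp t^{-\beta/(2\beta+d)}$. Then $k$ is admissible for large $t$ and $\ln k=O(\epsilon^{-d/\beta})$, which gives the stated rate. \qed

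\begin{thebibliography}{99}
\bibitem[Abbe and Sandon(2020)]{as} Abbe, E. and Sandon, C. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

\bibitem[Abbe et~al.(2021)]{akmss} Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190, 2021.

\bibitem[Alberti(1991)]{alberti} Alberti, G. A Lusin type theorem for gradients. \emph{Journal of Functional Analysis}, 100:110--118, 1991.

\bibitem[Barron(1991)]{barron} Barron, A.~R. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, pp.~561--576. Kluwer, 1991.

\bibitem[Fan et~al.(2026)]{fan} Fan, F.-L., Li, Z.-Y., Wang, C.-Y., and Wang, J.-J. On explicit super-expressive approximation for neural networks. arXiv:2607.06781, 2026.

\bibitem[Finn and Levine(2017)]{finn} Finn, C. and Levine, S. Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm. arXiv:1710.11622, 2017.

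\bibitem[Goel et~al.(2022)]{goel} Goel, S., Kakade, S., Kalai, A.~T., and Zhang, C. Recurrent convolutional neural networks learn succinct learning algorithms. arXiv:2209.00735, 2022.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} Kolmogorov, A.~N. and Tikhomirov, V.~M. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

\bibitem[Laczkovich and Ruzsa(2000)]{lr} Laczkovich, M. and Ruzsa, I.~Z. Elementary and integral-elementary functions. \emph{Illinois Journal of Mathematics}, 44(1), 2000.

\bibitem[Li et~al.(2026)]{li} Li, B., Shen, Z., Yang, H., and Zhang, S. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.

\bibitem[Maiorov and Pinkus(1999)]{maiorov} Maiorov, V. and Pinkus, A. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25:81--91, 1999.

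\bibitem[Rakhlin et~al.(2011)]{rst} Rakhlin, A., Sridharan, K., and Tewari, A. Online learning: Stochastic, constrained, and smoothed adversaries. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Stone(1982)]{stone} Stone, C.~J. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10:1040--1053, 1982.

\bibitem[Welper(2020)]{welper} Welper, G. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.

\bibitem[Yarotsky(2021)]{yar21} Yarotsky, D. Elementary superexpressive activations. arXiv:2102.10911, 2021.

\bibitem[Yarotsky(2024)]{yar24} Yarotsky, D. Learnability of high-dimensional targets by two-parameter models and gradient flow. arXiv:2402.17089, 2024.

\bibitem[Zhang et~al.(2022)]{zhang} Zhang, S., Shen, Z., and Yang, H. Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons. \emph{Journal of Machine Learning Research}, 23, 2022.
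\end{thebibliography}

\end{document}
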